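# Fixed order output feedback stabilization is tractable within a constant of the observer order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A plant with $n$ states, $m$ independent inputs and $p$ independent outputs that can be stabilized at all can be stabilized by an observer-based controller of order $n-\max(m,p)$. For smaller orders the design problem consists of two linear matrix inequalities coupled by $XY=I$, and it is NP-hard. We show that for every fixed $k$, stabilizability at order $n-\max(m,p)-k$ is decidable in polynomial time for all rational plants, with no genericity assumption. A stabilizing controller, when one exists, can be found in randomized polynomial time. In particular, static output feedback stabilization with $k$ unmeasured states is decidable in time $f(k)L^{O(k)}$, where $L$ is the input length. The order of this exponent is optimal under the Exponential Time Hypothesis. The proof shows that the closure of the set of assignable characteristic polynomials is a cylinder over a set whose dimension is bounded in terms of $k$.

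*Keywords:* Output feedback control; Static output feedback; Reduced order controller; Pole placement; Computational complexity

## 1. Main results

Consider a plant $\dot x=Ax+Bu$, $y=Cx$ with $n$ states and rational data of bit length $L$. Put $m=\operatorname{rank}B$ and $p=\operatorname{rank}C$. For a controller order $0\le q\le n$, let
$$\bar A=\operatorname{diag}(A,0_q),\qquad \bar B=\operatorname{diag}(B,I_q),\qquad \bar C=\operatorname{diag}(C,I_q),$$
and write $U_\perp$ for a basis matrix of $\ker U$. We study the following problem: *find positive definite $X,Y$ such that*
$$\bar C_\perp^{T}(\bar A^TX+X\bar A)\bar C_\perp<0,\qquad (\bar B^T)_\perp^{T}(\bar AY+Y\bar A^T)(\bar B^T)_\perp<0,\qquad XY=I. \tag{1}$$
This problem is solvable exactly when some $\bar A+\bar BK\bar C$ is Hurwitz, that is, when a stabilizing controller of order $q$ exists. Any Lyapunov matrix of the closed loop then serves as $X$; see [12, Lemma 2].

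Fu and Luo [12] proved NP-hardness when the two inequalities in (1) are arbitrary, and left open the instances that come from plants. These are now known to be NP-hard too, already for $q=0$, by work of Löfberg [18], Ahmadi, Chaudhry, Narang and Tang [1], and Barkai and Shames [3]. Liu [17] proved completeness for the existential theory of the reals. A stabilizing gain may even be too long to write down in polynomial time [1].

The design question behind (1) remains: how far can the order be lowered by an algorithm that is both efficient and always correct? The cone complementarity algorithm [9] is guaranteed to reach the order $n-\max(m,p)$ of the reduced observer. We measure the distance below that order by the *gap*
$$k=\max\{1,\ n-\max(m,p)-q\}.$$
For $q=0$ and $m\le p<n$, the gap is the number of unmeasured states. It is also the size of the smaller inequality in (1).

Two kinds of positive result are known. The conditions of Brasch and Pearson [5] and Kimura [15] describe minimal plants for which the answer is always yes. They give no test when they fail. Quantifier elimination gives a polynomial time test when the number of controller parameters is fixed, and Liu [17] extends this to a fixed number of gain combinations that affect the characteristic polynomial. For a minimal plant and $q=0$ there are at least $n-k$ such combinations, so that bound is exponential in $n$ when $k$ is small. To our knowledge, no polynomial time test was known for multi-input plants even with two unmeasured states.

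Below, $f$ denotes a computable function that may change from one occurrence to the next. Constants in $O(\cdot)$ are absolute. Our first result is proved in Section 4.

**Theorem 1.** *Solvability of (1) can be decided deterministically in time $f(k)L^{O(k^2)}$, and in time $f(k)L^{O(k)}$ when $q=0$. For each fixed $k$, on solvable instances, a randomized algorithm finds a rational stabilizing controller of order $q$ and a rational solution of (1) in expected polynomial time.*

The theorem rests on a description of the poles that a given plant can be assigned. Let $\mathcal I_q\subset\mathbb R^{n+q+1}$ be the closure of the set of real multiples of the polynomials $\det(sI-\bar A-\bar BK\bar C)$.

**Theorem 2.** *For a minimal rational plant one can compute, in time $f(k)L^{O(1)}$, a linear surjection $\Lambda:\mathbb R^{n+q+1}\to\mathbb R^h$ and a polynomial map $\Phi:\mathbb R^{h'}\to\mathbb R^h$, both with rational coefficients, such that $h,h',\deg\Phi\le f(k)$ and*
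$$\mathcal I_q=\Lambda^{-1}\big(\,\overline{\Phi(\mathbb R^{h'})}\,\big). \tag{2}$$

Thus all obstructions to approximate pole placement lie in a bounded number of linear functionals of the characteristic polynomial, however large the plant is. Quantifier elimination in (2) decides, in time $f(k)L^{O(1)}$, whether a given rational monic polynomial of degree $n+q$ is a limit of closed-loop characteristic polynomials. Here $L$ includes the length of that polynomial. For comparison, exact pole placement with no bound on $k$ is NP-hard [11].

For stabilization, the exponent must depend on $k$ under standard assumptions.

**Theorem 3.** *Problem (1) is W[1]-hard in the parameter $k$, even for $q=0$ and $m=1$. Under the Exponential Time Hypothesis, this case has no algorithm with running time $f(k)L^{o(k)}$.*

Two ideas in the proofs come from earlier work. Lemma 11, which finds a Hurwitz polynomial with few distinct roots in a linear space, adapts the extreme point arguments of Riener [19] and of Debus, Riener and Schabert [6]. It suffices for one input, where the characteristic polynomial is affine in the gain. The main difficulty is the nonlinear dependence for several inputs. There we use a limit in which a determinant degenerates, as in Wang's method for generic plants [20]. Lemma 9 is the new step that makes such a limit work without genericity.

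## 2. Output feedback vs. determinants of binary forms

In this section and the next the plant is minimal, and redundant inputs and outputs have been deleted. Transposing if necessary, we take $m\le p$, so that
$$n-p\le q+k. \tag{3}$$

The following is Kimura's theorem, applied to the minimal plant $(\bar A,\bar B,\bar C)$.

**Lemma 4** [15]. *If $m+p+q>n$, the closed-loop characteristic polynomials are dense among the real monic polynomials of degree $n+q$.*

Let $F_r$ be the space of real binary forms of degree $r$, with $F_r=0$ for $r<0$. We identify it with the polynomials in $s$ of degree at most $r$, but zeros and divisibility always refer to forms. A *point* is an element of $\mathbb P^1(\mathbb C)$. A form is *Hurwitz* if all its zeros are finite and have negative real part. This is an open condition.

Products of subspaces denote linear spans. For a subspace $V\subset F_r$ and a form $\beta\in F_b$, put
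$$V:\beta=\{v\in F_{r-b}:\beta v\in V\},\qquad V:F_b=\{v\in F_{r-b}:vF_b\subset V\}.$$
Their codimensions are at most $\operatorname{codim}V$ and $(b+1)\operatorname{codim}V$, respectively.

Our matrices of forms have entry degrees of the type $a_i+d_j$, so their rank at a point is well defined. Such a matrix is *basic* if it has full rank at every point. Since there is only a one-dimensional set of points, we have the following principle.

**(G)** Consider a real affine space of matrices of forms. Suppose that, at each point, the members of its complexification that lose rank form a set that is empty or has codimension at least two. Then a generic real member is basic.

We will use it with the fact that rank deficient $j\times(j-1)$ matrices have codimension two.

Take a right coprime fraction $C(sI-A)^{-1}B=ND^{-1}$, where $D$ is column reduced with column degrees $\mu_1\ge\dots\ge\mu_m$. These degrees sum to $n$. Put
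$$E_r=\bigoplus_{j=1}^m F_{\mu_j+r},\qquad \Gamma=\begin{bmatrix}D\\N\end{bmatrix}.$$
The matrix $\Gamma$ is basic, and its $m+p$ rows are linearly independent over $\mathbb R$. They span a subspace $\mathcal W\subset E_0$ of codimension $n-p$.

**Lemma 5.** *The set $\mathcal I_q$ is the closure of the set of forms $\det(R\Gamma)$, where $R$ is $m\times(m+p)$ with row degrees $r_i\ge0$ summing to $q$. Any such form that is nonzero at infinity is a multiple of a closed-loop characteristic polynomial.*

**Proof.** This is the usual description by matrix fractions [14]. Observable controllers are dense. Each has a fraction $D_c^{-1}N_c$ with $D_c$ row reduced and row degrees summing to $q$. Its closed-loop polynomial is proportional to $\det(R\Gamma)$, where $R=[D_c,\,-N_c]$.

Conversely, the value of $\det(R\Gamma)$ at infinity is $\det D_c(\infty)\det D(\infty)$. If this is nonzero, the observer form realizes $D_c^{-1}N_c$ with $q$ states. It can always be made nonzero by a small change of $D_c$. □

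We also use Forney's theory of dual minimal bases [10], over $\mathbb R$ or $\mathbb C$. Let $\Gamma$ be any basic $(m+p)\times m$ matrix with column degrees $\mu_j$. There is a basic $p\times(m+p)$ matrix $Z$, with row degrees $\nu_1\ge\dots\ge\nu_p$, whose rows freely generate the left kernel of $\Gamma$. Moreover $\sum\nu_i=\sum\mu_j$, and
$$\det(R\Gamma)=\text{const}\cdot\det\begin{bmatrix}R\\Z\end{bmatrix}\quad\text{for all }R, \tag{4}$$
with a nonzero constant. The roles of $\Gamma$ and $Z$ can be exchanged by transposition. For rational data, all these matrices are computable by linear algebra in polynomial time.

**Lemma 6.** *Let $\Gamma$ be any such matrix whose rows are linearly independent over the constants and span $\mathcal W\subset E_0$. For $r\ge0$, the codimension of $F_r\mathcal W$ in $E_r$ is*
$$\sum_i(\nu_i-1-r)_+\ \le\ (\operatorname{codim}\mathcal W-r)_+ .$$

**Proof.** The map $F_r^{m+p}\to E_r$, $w\mapsto w\Gamma$, has a kernel of dimension $\sum(r+1-\nu_i)_+$. Also $\dim E_r=\sum\nu_i+m(r+1)$. This gives the formula. Independence of the rows gives $\nu_i\ge1$, so $\operatorname{codim}\mathcal W=\sum(\nu_i-1)$. The inequality follows. □

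**Lemma 7.** *Let $Q$ be a basic $m\times(m-1)$ matrix with entry degrees $a_i+d_j$, where $a_i\ge0$. Let $d\ge0$ satisfy $d\ge d_j$ for all $j$. Then $x\mapsto\det[x,Q]$ maps $\bigoplus_iF_{a_i+d}$ onto $F_{d+\sum a_i+\sum d_j}$.*

**Proof.** A vector in the kernel equals $Qy$, where $y_j$ is a homogeneous rational function of degree $d-d_j$. At each point some maximal minor of $Q$ is nonzero, so Cramer's rule shows that $y_j$ is a form. Hence the image has dimension
$$\sum_i(a_i+d+1)-\sum_j(d-d_j+1)=d+\sum a_i+\sum d_j+1.\qquad\square$$

## 3. Proof of Theorem 2

If $m>k+1$, then (3) and Lemma 4 give the theorem with $h=0$. We therefore assume $m\le k+1$. We first show that $\mathcal I_q$ is a linear space when $q\ge mk$. Smaller orders will reduce to static feedback.

### 3.1. Controllers of high order

**Proposition 8.** *If $q\ge mk$, then $\mathcal I_q$ is a rational linear subspace of codimension at most $k$, computable in polynomial time.*

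**Proof.** By (G), there are $m-1$ rows in $\mathcal W$ that form a basic matrix. Let a last row range over $F_q\mathcal W$. Lemmas 5–7 and (3) show that $\mathcal I_q$ contains a subspace of codimension at most $k$. If $\nu_1\le q+1$, they show that $\mathcal I_q=F_{n+q}$.

Suppose $\nu_1>q+1$. Then (3) gives $\sum_{i\ge2}(\nu_i-1)<k$. Let $z_1$ be the first row of $Z$, and let $Z'$ consist of the other rows. Let $\tilde\Gamma$ be the basic $(m+p)\times(m+1)$ matrix dual to $Z'$, with $\tilde\Gamma=I$ if $p=1$. Its column degrees $\tilde\mu_j$ sum to $n-\nu_1$. Put $\tilde E_r=\bigoplus_jF_{\tilde\mu_j+r}$. Lemma 6 gives
$$\tilde E_r=F_r^{m+p}\,\tilde\Gamma\qquad(r\ge k). \tag{5}$$

Put $\zeta=z_1\tilde\Gamma$ and $e=n-\nu_1+q$. Two applications of (4) give
$$\det(R\Gamma)=\text{const}\cdot\det\begin{bmatrix}\zeta\\R\tilde\Gamma\end{bmatrix}=\text{const}\cdot\sum_{j=1}^{m+1}\zeta_jc_j,$$
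where the $c_j\in F_{e-\tilde\mu_j}$ are the signed maximal minors of $R\tilde\Gamma$. Thus $\mathcal I_q\subset\sum_j\zeta_jF_{e-\tilde\mu_j}$. To prove equality, we show that a generic vector $c\in\bigoplus_jF_{e-\tilde\mu_j}$ arises in this way.

Consider those $c$ that are basic and have no nonzero relation $\sum w_jc_j=0$ with $w\in\tilde E_{k-1}$. They form a Zariski open set. To see that it is nonempty, choose integers $r_1,\dots,r_m\ge k$ summing to $q$. By (G), there is a basic matrix with rows in $\tilde E_{r_1},\dots,\tilde E_{r_m}$. As in Lemma 7, its rows generate all relations among its signed maximal minors. These minors therefore form a vector in our set.

Now take any real $c$ in the set. By the Hilbert–Burch theorem [8, Theorem 20.15], its relations have a homogeneous basis of $m$ rows whose signed maximal minors, after scaling one row, are the $c_j$. These rows lie in spaces $\tilde E_{r_i}$ with $r_i\ge k$, and comparing degrees gives $\sum r_i=q$. By (5), they form a matrix $R\tilde\Gamma$ with $R$ as in Lemma 5. □

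### 3.2. A lemma on two subspaces

For static feedback, each entry of the matrix $R\Gamma$ can be varied within a subspace of bounded codimension. The next lemma lets us make a column operation while respecting two such subspaces.

**Lemma 9.** *There is a computable function $b^*(\kappa)$ with the following property. Let $\kappa\ge1$ and $\mu_1\ge\mu_2\ge3b^*(\kappa)$. Let $V_i\subset F_{\mu_i}$, $i=1,2$, be rational subspaces of codimension at most $\kappa$. Then there are coprime rational forms $\beta\in F_b$, with $b\le b^*(\kappa)$, and $\alpha\in F_{\mu_1-\mu_2+b}$ such that, for every $g\in F_{\mu_1}$, the affine space*
$$\mathcal C(g)=\{c\in F_{\mu_2-b}:\ \alpha c-g\in V_1\cap\beta F_{\mu_1-b},\ \ \beta c\in V_2\}$$
*is nonempty. Moreover, at each point where $\beta\ne0$, the members of its complexification take every complex value. The form $\beta$ is computable in $f(\kappa)$ times polynomial time.*

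**Proof.** *Choice of $\beta$.* Write $U_i=V_i:\beta$, and let $U_i^\perp$ be its complex annihilator. We arrange that $b\ge2\kappa+2$ and that

(∗) no nonzero element of $U_1^\perp$ or $U_2^\perp$ vanishes on all multiples of a nonzero complex form of degree at most $b+1$.

Start with $\beta=s^{2\kappa+2}$. A violation of (∗) is a solution $(\ell,\gamma)$, with both parts nonzero, of the bilinear system $\ell(\gamma\,\cdot)=0$, where $\ell\in U_i^\perp$ and $\deg\gamma=b+1$. This system has at most $\kappa+b+2$ complex unknowns and at most $\kappa(b+2)$ independent equations.

By [4] we can test whether such a solution exists. If so, we can find one over a number field whose degree is bounded in terms of $\kappa$ and $b$. The product $\tilde\gamma$ of the conjugates of $\gamma$ is a rational form of bounded degree, divisible by $\gamma$.

Replace $\beta$ by $\beta\tilde\gamma$. Each $U_i$ becomes $U_i:\tilde\gamma$, whose codimension is the rank of multiplication by $\tilde\gamma$ modulo $U_i$. Neither codimension increases. For the offending index it decreases, since $\ell$ annihilates both $U_i$ and the multiples of $\tilde\gamma$. So (∗) holds after at most $2\kappa$ steps.

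The resulting degree bound depends only on $\kappa$, and we call it $b^*(\kappa)$. Each step multiplies coefficient lengths by at most $f(\kappa)$, which gives the time bound.

*Choice of $\alpha$.* Put $a=\mu_1-\mu_2+b$ and $d=\mu_2-2b$. Both are at least $2\kappa+2$. In this step we work over $\mathbb C$.

We first claim that for nonzero $\ell_1\in U_1^\perp$, the bilinear form $(\alpha,x)\mapsto\ell_1(\alpha x)$ on $F_a\times F_d$ has rank at least $2\kappa+2$. Suppose that its rank is $\rho\le2\kappa+1$. Its left kernel $J\subset F_a$ is nonzero and has codimension $\rho$. The greatest common divisor $\gamma$ of $J$ has degree at most $\rho$. The space $J/\gamma$ has no common zero and has codimension at most $\rho\le d$. By Lemma 6 with one column, $JF_d$ consists of all multiples of $\gamma$ in $F_{a+d}$. Since $\ell_1$ vanishes on $JF_d$, this contradicts (∗).

Next we show that, for generic $\alpha$, the map
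$$F_d\ni x\longmapsto\big(\alpha x\bmod U_1,\ \ \beta x\bmod U_2,\ \ x(\lambda)\big) \tag{6}$$
is onto for every point $\lambda$. Failure means that there is a nontrivial identity
$$\ell_1(\alpha x)+\ell_2(\beta x)+\tau x(\lambda)=0\quad\text{for all }x,\qquad \ell_i\in U_i^\perp .$$
If $\ell_1=0$, then $\ell_2$ vanishes on the multiples of the product of $\beta$ and a linear form vanishing at $\lambda$. By (∗), $\ell_2=0$, and then $\tau=0$. Hence $\ell_1\ne0$.

Up to a common scalar, the triples $(\ell_1,\ell_2,\,x\mapsto\tau x(\lambda))$ form a set of dimension at most $2\kappa+1$. By the claim, each triple confines $\alpha$ to an affine subspace of codimension at least $2\kappa+2$. The bad $\alpha$ therefore lie in a proper algebraic subset of $F_a$. Choose a rational $\alpha$ outside it and coprime to $\beta$.

*The space $\mathcal C(g)$.* Since $\alpha,\beta$ are coprime and $\mu_2-b\ge b$, there are $c_0\in F_{\mu_2-b}$ and $y\in F_{\mu_1-b}$ with $\alpha c_0-g=\beta y$. The form $c=c_0+\beta x$ belongs to $\mathcal C(g)$ exactly when
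$$y+\alpha x\in U_1,\qquad c_0+\beta x\in U_2 .$$
By (6), these real linear conditions have a solution, and over $\mathbb C$ the value $x(\lambda)$ can be prescribed as well. □

### 3.3. Static feedback

Let $q=0$, and suppose that $\operatorname{codim}\mathcal W\le\kappa$ and $m\le\kappa+1$, where $\kappa\ge1$. Let $\mathcal L$ be the space of $m\times m$ matrices with rows in $\mathcal W$. By Lemma 5, $\mathcal I_0$ is the closure of $\det\mathcal L$.

Call $P\in\mathcal L$ *regular* if deleting any one row or any one column leaves a basic matrix. At each point, the values of the complexification of $\mathcal L$ fill $\mathbb C^{m\times m}$. Hence regular matrices are generic, by (G).

**Proposition 10.** *One can compute, in time $f(\kappa)L^{O(1)}$, rational subspaces $\mathcal N\subset F_n$ and $V_j'\subset F_{\mu_j}$, all of codimension at most $f(\kappa)$, such that:*

(i) *$\det P+\mathcal N\subset\mathcal I_0$ for every regular $P\in\mathcal L$;*

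(ii) *$\det P\bmod\mathcal N$ depends only on the classes $P_{ij}\bmod V_j'$.*

**Proof.** Let $V_j\subset F_{\mu_j}$ consist of the forms $v$ such that the row with $v$ in position $j$ and zeros elsewhere belongs to $\mathcal W$. Its codimension is at most $\kappa$. Adding elements of $V_j$ to entries of column $j$ preserves $\mathcal L$.

*Case 1: $m=1$ or $\mu_2<3b^*(\kappa)$.* Here $e=n-\mu_1$ is bounded in terms of $\kappa$. Put
$$\mathcal N=(V_1:F_e)F_{2e},\qquad V_1'=\mathcal N:F_e,\qquad V_j'=0\quad(j\ge2).$$
Then $\operatorname{codim}\mathcal N\le\kappa(e+1)+2e$, and the other codimensions are bounded too. Expansion along the first column gives $\det P=\sum_ig_iP_{i1}$, with cofactors $g_i\in F_e$. This proves (ii).

If $P$ is regular, the $g_i$ have no common zero. Lemma 6 gives $\sum_ig_iF_e=F_{2e}$, so $\mathcal N\subset\sum_ig_iV_1$. Every element of $\det P+\mathcal N$ is therefore obtained by changing the first column within $\mathcal L$. This proves (i).

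*Case 2: $m\ge2$ and $\mu_2\ge3b^*(\kappa)$.* Apply Lemma 9 to $V_1,V_2$, and put
$$\mathcal N=\beta F_{n-b},\qquad V_j'=\beta F_{\mu_j-b}.$$
Property (ii) is immediate. To prove (i), let $P=[p_1,\dots,p_m]$ be regular, write $P'=[p_3,\dots,p_m]$, and take $\chi\in\det P+\mathcal N$.

Choose a column $c$ with $c_i\in\mathcal C(P_{i1})$ such that $[c,P']$ is basic. This is possible by (G). Indeed, at a zero of $\beta$ we have $\alpha c=p_1$ and $\alpha\ne0$, so regularity of $P$ gives full rank. At any other point the value of $c$ is arbitrary, and it need only avoid the column span of $P'$, which has codimension two.

Since $\alpha c\equiv p_1\pmod\beta$, the form $\chi-\det[\alpha c,p_2,P']$ is divisible by $\beta$. By Lemma 7, there is $\delta\in F_{\mu_1}^m$ with
$$\chi=\det[\alpha c,p_2,P']+\beta\det[\delta,c,P']. \tag{7}$$
Choose $c_i'\in\mathcal C(\delta_i)$. For $\varepsilon\ne0$, put $c_\varepsilon=c-\varepsilon c'$ and
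$$P_\varepsilon=\big[\,\alpha c_\varepsilon+\varepsilon\delta,\ \ p_2+\varepsilon^{-1}\beta c_\varepsilon,\ \ P'\,\big].$$
Its first column differs from $p_1$ by $(\alpha c-p_1)-\varepsilon(\alpha c'-\delta)\in V_1^m$. Its second column differs from $p_2$ by an element of $V_2^m$. Hence $P_\varepsilon\in\mathcal L$.

In the expansion of $\det P_\varepsilon$, the term containing $c_\varepsilon$ twice vanishes. What remains is
$$\det P_\varepsilon=\det[\alpha c_\varepsilon,p_2,P']+\beta\det[\delta,c_\varepsilon,P']+\varepsilon\det[\delta,p_2,P']=\chi+\varepsilon\chi_1, \tag{8}$$
by (7), where $\chi_1$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ proves (i). □

**Proof of Theorem 2.** If $q\ge mk$, use Proposition 8, with $\ker\Lambda=\mathcal I_q$ and $\Phi=0$.

If $q<mk$, regard the problem as static feedback for $(\bar A,\bar B,\bar C)$. This plant has $n-p$ unmeasured states and $m+q$ inputs. So Proposition 10 applies with
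$$\kappa=q+k\le k^2+2k. \tag{9}$$
Choose $\Lambda$ with kernel $\mathcal N$. Let $P_1,\dots,P_{h'}$ be a basis of a complement, in $\mathcal L$, of $\{P\in\mathcal L:P_{ij}\in V_j'\text{ for all }i,j\}$. Put
$$\Phi(\xi)=\Lambda\det\Big(\sum_i\xi_iP_i\Big).$$
The numbers $h$, $h'$ and $\deg\Phi$ are bounded in terms of $k$, and $\Phi$ is computable in the stated time. Property (ii) gives
$$\Phi(\mathbb R^{h'})=\Lambda(\det\mathcal L). \tag{10}$$
Property (i) and the density of regular matrices show that $\mathcal I_q$ is the closure of $\det\mathcal L+\mathcal N$. This is (2). □

## 4. Proof of Theorem 1

It remains to decide whether the cylinder (2) contains a Hurwitz form. The following lemma reduces this search to few variables.

**Lemma 11.** *If a subspace $S\subset F_r$ of codimension at most $\kappa$ contains a Hurwitz form, then it contains a monic Hurwitz polynomial of degree $r$ with at most $3\kappa+2$ distinct roots.*

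**Proof.** Choose a closed disk with real center that lies in the open left half-plane and contains the roots of the given form. The monic members of $S$ of degree $r$ with all roots in this disk form a nonempty compact set. Let $\chi$ maximize the Euclidean norm of the coefficients on this set. Then $\chi$ is not the midpoint of two other members.

Let $g$ be the factor of $\chi$ formed by its roots in the interior of the disk. If $\deg g>\kappa$, there is a nonzero $w$ with $\deg w<\deg g$ and $w\chi/g\in S$. For small $\varepsilon$, both $(g\pm\varepsilon w)\chi/g$ belong to the set, a contradiction. So $\deg g\le\kappa$.

Now use a real affine coordinate $z$ in which the disk is $|z|\le1$. Suppose that $\chi$ has $j$ distinct nonreal conjugate pairs of roots on the boundary. Taking each pair once gives a factor $g=z^jG(z+1/z)$, where $G$ has degree $j$ and simple roots in $(-2,2)$. Small real perturbations of $G$ of degree below $j$ keep this property. They form a space of dimension $j$, so the same argument gives $j\le\kappa$. Finally, the boundary contains only two real points. □

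**Proof of Theorem 1.** *Reduction.* Reject the instance if an uncontrollable or unobservable mode lies outside the open left half-plane. Otherwise pass to a minimal realization, accepting if it has no states. This preserves stabilizability at order $q$. It does not increase $n-m$ or $n-p$, so it does not increase $k$.

Normalize the plant as in Section 2. If $m>k+1$, the answer is yes by Lemma 4. Assume $m\le k+1$. Put $\kappa=k$ if $q\ge mk$, and define $\kappa$ by (9) otherwise.

*Decision.* We claim that the plant is stabilizable at order $q$ if and only if
$$\Lambda\chi\in\Phi(\mathbb R^{h'}) \tag{11}$$
for some monic Hurwitz $\chi$ of degree $n+q$ with at most $3\kappa+2$ distinct roots.

If (11) holds, then $\chi\in\mathcal I_q$. Since Hurwitz forms are an open set, some controller is stabilizing.

For the converse with $q\ge mk$, apply Lemma 11 to $\mathcal I_q$. For $q<mk$, work with the augmented plant and choose a regular $P\in\mathcal L$ with Hurwitz determinant. Let its last row vary over $\mathcal W$. By Lemma 7, the determinants fill a subspace of codimension at most $\kappa$. Lemma 11 and (10) give (11).

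Each candidate $\chi$ is a product of powers of monic linear and quadratic factors with positive coefficients. There are at most $f(k)(n+q)^{O(\kappa)}$ choices for the degrees and multiplicities. For each choice, $\chi=\chi(\theta)$ depends on at most $3\kappa+2$ positive parameters.

First eliminate $\xi$ from the formula $\exists\xi:\ y=\Phi(\xi)$. Its degrees and number of variables are bounded in terms of $k$. By [4], this takes time $f(k)L^{O(1)}$ and gives a formula in $y$ with at most $f(k)$ polynomials, each of degree at most $f(k)$.

Then substitute $y=\Lambda\chi(\theta)$. The result is an existential problem in $O(\kappa)$ variables, of degree at most $f(k)(n+q)$. By [4], it can be decided in time $f(k)L^{O(\kappa)}$. Since $\kappa=O(k^2)$ always, and $\kappa=k$ when $q=0$, both time bounds follow.

*Construction.* Fix $k$. If $m>k+1$, first replace the plant by $(A+BK_0C,\,BT,\,C)$, with $K_0$ generic and $T$ a generic matrix with $k+1$ columns. The new plant is minimal by the cyclicity lemma of [5], and it is stabilizable at order $q$ by Lemma 4. So we may again assume $m\le k+1$.

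Let $\Lambda^+$ be a rational right inverse of $\Lambda$. For a successful choice of multiplicities, consider the pairs $(\theta,\xi)$ for which
$$\chi=\chi(\theta)+\Lambda^+\big(\Phi(\xi)-\Lambda\chi(\theta)\big)$$
is Hurwitz with positive leading coefficient. They form a nonempty set in a space of fixed dimension, defined by the strict Routh–Hurwitz inequalities. A rational point of this set can be found in polynomial time [4]. The resulting $\chi$ has polynomial bit length, so it stays Hurwitz under perturbations of size $2^{-\mathrm{poly}(L)}$.

If $q\ge mk$, then $\chi\in\mathcal I_q$, and we follow the proof of Proposition 8, slightly perturbing $c$ where it must be generic. Otherwise $\chi\in\det P+\mathcal N$ for $P=\sum\xi_iP_i$. Perturb $P$ slightly to make it regular, keeping $\chi-\det P$ fixed, and follow the proof of Proposition 10. In (8) it suffices to take $\varepsilon=2^{-\mathrm{poly}(L)}$.

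These constructions use linear algebra and a bounded number of generic choices. Each choice requires that the maximal minors of some matrix have no common zero, or that some constant matrix have full rank. If minors have no common zero for one choice, two combinations of them, with forms as coefficients, are coprime for that choice. Their resultant is then a nonzero polynomial in the choice, of degree $\mathrm{poly}(L)$, whose nonvanishing suffices. For a constant matrix, one minor plays this role.

By the Schwartz–Zippel lemma, a random point of a rational grid with $\mathrm{poly}(L)$ values per coordinate succeeds with probability close to one. The grid may be placed in any small box. Lemma 5 turns the result into a controller. We check stability exactly and repeat on failure. A Lyapunov equation then gives $X$, and $Y=X^{-1}$. □

## 5. Proof of Theorem 3

We encode each selection from a long list by a single linear constraint on the characteristic polynomial. Two classical facts about a polynomial $\chi=\sum\chi_ls^l$ with positive coefficients are needed.

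(H1) If $\chi$ is Hurwitz, then $\chi_{l+2}/\chi_l$ is nonincreasing in $l$. This follows from the nonnegativity of the $2\times2$ minors of the Hurwitz matrix [2].

(H2) If $\chi_l^2>4\chi_{l-1}\chi_{l+1}$ for all interior indices $l$, then all roots are real [16]. They are then negative, so $\chi$ is Hurwitz.

### 5.1. The $k$-SUM problem

An instance consists of $k$ lists of integers $a_{i1},\dots,a_{iM}$. The question is whether one entry can be chosen from each list so that the sum is zero.

This problem is W[1]-hard, by the standard reduction from the clique problem [7]. Number the vertices, and use one digit, in a sufficiently large base, for each ordered pair $(i,j)$ of distinct clique positions. The list for position $i$ offers, for each vertex $v$, the digit $v$ at every place $(i,j)$. The list for a pair $i<j$ offers, for each ordered edge $(v,w)$, the digits $-v,-w$ at places $(i,j),(j,i)$. Zero sums correspond to cliques.

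Under the Exponential Time Hypothesis, Subset Sum with $v$ items of $O(v)$ bits needs time $2^{\Omega(v)}$, by sparsification [13] and the usual reduction from 3-SAT. Split the items into $k$ groups, list the subset sums of each group, and subtract the target from one list. This gives a $k$-SUM instance with $M=2^{\lceil v/k\rceil}$. Hence $k$-SUM has no algorithm with running time $f(k)L^{o(k)}$.

**Proof of Theorem 3.** Let $W\ge1$ be an integer bounding all $|a_{ij}|$, and put
$$G=3M+3,\quad z=kG,\quad n=z+4,\quad \varepsilon=\frac1{4kWM},\quad H=\frac{100\,n\,3^{G^2}}{\varepsilon},\quad R=H^{2G}.$$
Let $\varphi$ be the continuous piecewise linear function on $[-1,n]$ with $\varphi(0)=0$ and the following slopes:

- slope $0$ on $[-1,0]$;
- slope $-i$ on $[(i-1)G,\,iG]$, for $1\le i\le k$;
- slope $-(k+j)$ on $[z+j-1,\,z+j]$, for $1\le j\le4$.

Call the indices $l(i,j)=(i-1)G+3j$, with $1\le i\le k$ and $1\le j\le M$, *marked*. The other indices in $\{0,\dots,z\}$ are *unmarked*. Consider the polynomials with coefficients $\chi_l=x_lR^{\varphi(l)}$, $0\le l\le n$, where $x_n=1$ and
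$$\begin{aligned}
&\sum_jx_{l(i,j)}=1\qquad(1\le i\le k),\\
&x_{z+1}=1-\varepsilon^{-1}\sum_{l\text{ unmarked}}x_l,\\
&x_{z+2}=1-2\sigma,\qquad x_{z+3}=1+2\sigma,\qquad\text{where }\ \sigma=\sum_{i,j}a_{ij}x_{l(i,j)}.
\end{aligned} \tag{12}$$
After division by $R^{\varphi(n)}$, they form an affine space of codimension $k+3$ in the monic polynomials of degree $n$.

Let $A$ be the companion matrix of one rational member, and let $B$ be the last unit vector. Let the rows of $C$ be the coefficient vectors of a basis of the direction space. The closed-loop polynomials of this single-input plant are exactly the members of the affine space. The gap is $k+3$, and the plant is computable in polynomial time. We show that it is stabilizable if and only if the $k$-SUM instance is solvable.

Suppose that $\chi$ is Hurwitz and satisfies (12). All $x_l$ are positive, so $|\sigma|<1/2$, and $x_l<\varepsilon$ for unmarked $l$. Let $l<l'$ be marked indices of the same list. Then $l+2$ and $l'-2$ are unmarked, and $\varphi$ is linear on $[l,l']$. By (H1),
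$$x_lx_{l'}\le x_{l+2}\,x_{l'-2}<\varepsilon^2 .$$
In list $i$, the largest value $x_{l(i,j_i)}$ is at least $1/M$, so every other value is below $M\varepsilon^2$. Therefore
$$\Big|\sum_ia_{ij_i}\Big|\le|\sigma|+2kWM^2\varepsilon^2<1 .$$
This sum is an integer, so it is zero.

Conversely, suppose that $\sum_ia_{ij_i}=0$. Call
$$-1,\quad l(1,j_1),\ \dots,\ l(k,j_k),\quad z+1,\ \dots,\ z+4$$
the *nodes*, and let $\psi$ interpolate $\varphi$ linearly between them. Consecutive nodes are at most $2G$ apart. Unless they are adjacent integers, exactly one corner of $\varphi$ lies strictly between them, and the slope drops by one there. Consequently $\varphi-\psi\ge1/(2G)$ at every integer that is not a node, and the slope of $\psi$ drops by at least $1/(2G)$ at every interior node.

For $l\ge0$ between consecutive nodes $u\le l\le v$, set
$$\chi_l=R^{\psi(l)}\,3^{(l-u)(v-l)}.$$
Then $x_l=1$ at the nodes, and $0<x_l\le3^{G^2}/H=\varepsilon/(100n)$ elsewhere. The ratio $\chi_l^2/(\chi_{l-1}\chi_{l+1})$ equals $9$ away from the nodes. At interior nodes it is at least $H3^{-4G}\ge9$.

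Now reset the values $x_{l(i,j_i)}$, and then $x_{z+1},x_{z+2},x_{z+3}$, so that (12) holds. The values away from the nodes sum to at most $\varepsilon/100$, and $|\sigma|\le2W\varepsilon/100$ because the chosen entries sum to zero. Hence each reset value changes by at most $1/100$. All the ratios remain above $4$, so $\chi$ is Hurwitz by (H2). □

## 6. Conclusion

For stabilization problems, the coupled inequalities (1) can be decided in polynomial time at any fixed distance below the observer order. In the static case the exponent is linear in the number of unmeasured states, and this is optimal under the Exponential Time Hypothesis. Approximate pole placement is fixed-parameter tractable in the same parameter, whereas stabilization is W[1]-hard.

The function $f$ obtained here grows very quickly, so these results classify complexity and do not yet give a practical design method. They do not cover $H_2$ or $H_\infty$ specifications. We also leave open whether the exponent $O(k^2)$ for dynamic controllers can be lowered to $O(k)$, and whether polynomial time persists when only $n-m-p-q$ is bounded.
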